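# AN EXTREMAL CHARACTERIZATION OF THE TRUST REGION SUBPROBLEM BY ITS LOCAL NONGLOBAL MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region subproblem on the sphere $S^m$ has at most one local nonglobal minimizer, and its objectives form a linear space of dimension $(m+1)(m+4)/2$. We ask whether any other problem class with this property has as many parameters. Consider a linear space of smooth functions, on a compact $m$-manifold without boundary, that contains the constants and embeds the manifold. If no member has more than $r$ local nonglobal minimizers (strict or not) with the same value, we prove that the dimension is at most $(m+1)(m+2)/2+r(m+1)$. For connected manifolds with $m\ge2$, equality holds in exactly two cases. One is the generalized Rayleigh quotient ($r=0$), by a classical theorem of Kuiper, Little, and Pohl. The other is the trust region subproblem with its objectives divided by a fixed positive quadratic ($r=1$).

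**Key words.** trust region subproblem, local minimizer, optimality condition, two-piece property, Veronese embedding

**AMS subject classifications.** 90C20, 90C26, 90C31, 53C42

## 1. Introduction.

The equality-constrained trust region subproblem reads

$$\text{(TE)}\quad \min\ \tfrac12x^TQx+c^Tx\quad\text{s.t. } x\in S^m=\{x\in\mathbb R^{m+1}:x^Tx=1\}.$$

Martínez [10] proved in 1994 that, whatever the data, (TE) has at most one local nonglobal minimizer. This fact underlies global algorithms for problems with additional ball and linear constraints [2, 3]. Wang and Xia [15] later showed that this minimizer always satisfies the second-order sufficient condition.

Subsequent work has examined related models. Wang, Song, and Xia [14] extended the second-order result to a general quadratic constraint under a joint definiteness assumption. For that problem, Ai, Zhang, and Yuan [1] proved that there are at most two local nonglobal minimizers. Song et al. [13] treated homogeneous problems with two quadratic constraints. In each of these papers the model is given and its minimizers are studied.

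Here we take the opposite direction. The objective of (TE) depends linearly on its data, and Martínez's bound holds on the whole data space. We ask:

*How many linear parameters can a class of smooth problems have if no instance has two local nonglobal minimizers, and which classes have the most?*

Neither the feasible manifold nor the objectives are assumed to be quadratic, algebraic, or analytic. Let $M$ be a compact $m$-manifold without boundary, and let $V$ be a linear space of smooth functions that contains the constants and embeds $M$. Put

$$D(m,r)=\frac{(m+1)(m+2)}2+r(m+1).$$

Suppose that no member of $V$ has more than $r$ local nonglobal minimizers with a common value. We prove that $\dim V\le D(m,r)$ (Theorem 3.1). The quadratic functions on $S^m$ have dimension exactly $D(m,1)$, so (TE) has the largest possible number of parameters.

Our main result is the converse (Theorem 4.1). If $M$ is connected, $m\ge2$, $r\ge1$, and $\dim V=D(m,r)$, then $r=1$, $M$ is a sphere, and $V$ consists of the quadratic functions divided by a fixed positive one.

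EXAMPLE 1.1. *For $m=2$, (TE) has nine parameters, including an additive constant. Every space $V$ as above of dimension ten, on any compact surface, contains a function with two local nonglobal minimizers of equal value. On a connected surface other than the sphere, dimension nine already forces such a function.*

The closest earlier result belongs to differential geometry. The case $r=0$ is Kuiper's bound for embeddings with the two-piece property [8]. Its equality case is due to Kuiper [7] for surfaces and to Little and Pohl [9] in general. We take from Kuiper the idea of examining 2-jets at an exposed point.

Three other connections should be credited. Counting parameters with Sard's theorem is also how lower bounds for Carathéodory numbers are obtained [6]. The number $D(m,r)$ is the dimension of the quadratic forms on an $m$-dimensional variety of minimal degree and codimension $r$ [4, Lemma 3.1], and Veronese images of such varieties have extremal characterizations in complex algebraic geometry [11]. Finally, our passage to functions with prescribed critical zeros is the classical tangential projection [16]. No theorem from these four works is used below.

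Section 2 fixes the setting and recalls known results. Section 3 proves the dimension bound, and shows along the way that the second-order result of [15] follows from Martínez's uniqueness theorem. Section 4 determines the equality cases, and section 5 concludes.

We use the following notation. Smooth means $C^\infty$. The manifold $M$ is always compact, without boundary, and of dimension $m\ge1$. It carries a fixed Riemannian metric, and balls are open unless stated otherwise. The $k$-jet of $f$ at $x$ is its Taylor polynomial of order $k$ in a chart, and $\delta_x(f)=f(x)$. At a critical point, $\operatorname{Hess}_xf$ is a quadratic form on $T_xM$. A zero of $f$ is *nondegenerate* if it is a critical point with $\operatorname{Hess}_xf\succ0$. For a function space $U$, we write $U\cdot U$ for the span of all products of two members.

## 2. Linear families and their local nonglobal minimizers.

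A *linear family* on $M$ is a finite-dimensional space $V$ of smooth real functions that contains the constants and has a basis embedding $M$ in a Euclidean space. For a submanifold of $\mathbb R^n$, any finite-dimensional space of smooth objectives containing the affine functions qualifies. Two families are *equivalent* if a diffeomorphism carries one onto the other. For an integer $r\ge0$, our hypothesis is

$$(\mathrm H_r)\quad\text{no } f\in V\text{ has more than } r\text{ local nonglobal minimizers with the same value.}$$

Nonstrict minimizers are counted. Clearly $(\mathrm H_r)$ holds if every $f\in V$ has at most $r$ local nonglobal minimizers altogether.

THEOREM 2.1 (see [10, 15]). *(TE) has at most one local nonglobal minimizer, and the Hessian of the objective on $S^m$ is positive definite at that point.*

Let $\mathcal Q$ be the space of polynomials of degree at most two, restricted to $S^m$. In the stereographic coordinates $x=(2y,\|y\|^2-1)/(1+\|y\|^2)$, the affine functions of $x$ become $\operatorname{span}\{1,y_1,\dots,y_m,\|y\|^2\}/(1+\|y\|^2)$. Hence

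$$\mathcal Q=\frac{\mathcal P}{(1+\|y\|^2)^2},\qquad \mathcal P=\operatorname{span}\{1,\ y_i,\ y_iy_j,\ y_i\|y\|^2,\ \|y\|^4\},\tag{2.1}$$

and $\dim\mathcal Q=D(m,1)$.

EXAMPLE 2.1. *For a positive $g\in\mathcal Q$, we call $\{f/g:f\in\mathcal Q\}$ a fractional trust region family. A point is a local nonglobal minimizer of $f/g$ with value $\gamma$ exactly when it is one of $f-\gamma g$ with value $0$. So this family satisfies $(\mathrm H_1)$.*

EXAMPLE 2.2. *For $A_0\succ0$ of order $m+1$, the quotients $x^TAx/x^TA_0x$ on the projective space $\mathbb{RP}^m$ form a Rayleigh family. It has dimension $D(m,0)$ and satisfies $(\mathrm H_0)$.*

EXAMPLE 2.3. *The trigonometric polynomials of degree at most $r+1$ on the circle have dimension $D(1,r)$. They satisfy $(\mathrm H_r)$, because a nonconstant one has at most $r+1$ local minimizers.*

In our terminology, the theorem of Kuiper, Little, and Pohl is as follows.

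THEOREM 2.2 (see [7, 8, 9] and the monograph [5]). *Let $M$ be connected, and let every Morse function in the linear family $V$ have exactly one local minimizer. Then $\dim V\le D(m,0)$. If equality holds and $m\ge2$, then $V$ is equivalent to a Rayleigh family.*

The assumption on Morse functions follows from $(\mathrm H_0)$, since two nondegenerate local minima can be given different values by a small perturbation in $V$.

For a tuple $q$ of points of $M$, let $V_q$ be the space of $f\in V$ with zero 1-jet at each point of $q$. We call $q$ *independent* if the 1-jets of a member of $V$ at these points can be prescribed arbitrarily. A single point is always independent. We call $q$ *exposed* if it is independent and some nonnegative $h\in V$ has exactly these zeros, all nondegenerate.

LEMMA 2.1. *Let $V$ be a linear family.*

(1) *Exposed points exist, and the exposed tuples of a given length form an open set.*

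(2) *Under $(\mathrm H_r)$, a member of $V$ that vanishes on a nonempty open set is zero.*

*Proof.* Embed $M$ by a basis of $V$ and let $p$ be a point farthest from the origin. Then $h(x)=\|p\|^2-p^Tx\ge\|x-p\|^2/2$ exposes $p$. If $h$ exposes $q$ and $q'$ is near $q$, independence gives a member of $V_{q'}$ that is $C^2$-close to $h$, and this member exposes $q'$.

For (2), all points of the open set are local minimizers of both $f$ and $-f$, with value $0$. Hence $(\mathrm H_r)$ forces $f\ge0$ and $-f\ge0$. □

## 3. A bound on the dimension.

For $p\in M$, let $Z_p$ be the space of members of $V$ with zero 2-jet at $p$. Let $C_p\subset Z_p^*$ be the convex cone generated by the restrictions of all $\delta_x$, $x\in M$. These restrictions span $Z_p^*$, so $C_p$ has nonempty interior. We show that its interior points need only $r$ generators.

LEMMA 3.1. *Assume $(\mathrm H_r)$. Let $h$ expose $p$, and let $\ell\in\operatorname{int}C_p$. There are a ball $B$ around $p$ and constants $\gamma_0,K>0$ with the following property. For each $\gamma\in(0,\gamma_0)$ there exist $z_\gamma\in Z_p$, at most $r$ points $q_i\notin\overline B$, and weights $t_i\in[0,K]$ such that*

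$$h+z_\gamma\ge h/2\ \text{ on }\overline B,\qquad h+z_\gamma\ge\gamma\ \text{ on }M\setminus B,\qquad (h+z_\gamma)(q_i)=\gamma,\tag{3.1}$$

*and $\ell=\sum_it_i\delta_{q_i}$ on $Z_p$.*

*Proof.* Being an interior point, $\ell$ is a combination, with positive coefficients, of finitely many $\delta_x$ that span $Z_p^*$. Let $X\subset M\setminus\{p\}$ be the set of these points. Then

$$S=\{z\in Z_p:\ \ell(z)\le0,\ h+z\ge0\text{ on }X\}$$

is compact, because each $z(x)$, $x\in X$, is bounded on it. The members of $S$ are uniformly $O(\operatorname{dist}(\cdot,p)^3)$, while $h$ grows quadratically. So there is a small ball $B$ around $p$, disjoint from $X$, such that $h+z\ge h/2$ on $\overline B$ for all $z\in S$.

Put $\gamma_0=\frac12\min_{M\setminus B}h$ and consider the linear semi-infinite program

$$\min_{z\in Z_p}\ \ell(z)\quad\text{s.t. } h+z\ge\gamma\ \text{ on }M\setminus B.$$

The point $z=0$ is a Slater point, and all feasible $z$ with $\ell(z)\le0$ lie in $S$. Hence there is an optimal $z_\gamma\in S$.

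No constraint on $\partial B$ is active, since $h+z_\gamma\ge\gamma_0$ there. The active points are therefore local minimizers of $h+z_\gamma$ with value $\gamma$. They are nonglobal, because the value at $p$ is $0$. By $(\mathrm H_r)$ there are at most $r$ of them, and the KKT conditions give $\ell=\sum t_i\delta_{q_i}$ with $t_i\ge0$. Finally,

$$\gamma_0\sum_it_i\le\sum_it_i\big(h(q_i)-\gamma\big)=-\ell(z_\gamma)\le\max_S(-\ell).\qquad□$$

THEOREM 3.1. *If a linear family $V$ satisfies $(\mathrm H_r)$, then $\dim V\le D(m,r)$. If equality holds, then at every exposed point $p$ we have $\dim Z_p=r(m+1)$, and the 2-jet at $p$ can be prescribed arbitrarily in $V$.*

*Proof.* Let $p$ be exposed. By Lemma 3.1, the image of the smooth map

$$M^r\times\mathbb R^r\to Z_p^*,\qquad(q,t)\mapsto\sum_it_i\delta_{q_i},$$

contains $\operatorname{int}C_p$. Sard's theorem gives $\dim Z_p\le r(m+1)$. The quotient $V/Z_p$ embeds in the space of 2-jets at $p$, which has dimension $(m+1)(m+2)/2$. □

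REMARK 3.1. *Theorem 3.1 fails if only strict minimizers are counted. Two disjoint copies of $\mathbb{RP}^m$ with independent Rayleigh families give dimension $(m+1)(m+2)>D(m,1)$ and at most one strict local nonglobal minimizer.*

The next lemma says that a full set of $r$ local nonglobal minimizers cannot be destroyed as long as the 1-jets at these points stay zero.

LEMMA 3.2. *Assume $(\mathrm H_r)$ with $r\ge1$, and let $q=(q_1,\dots,q_r)$ be independent. Let $B$ be an open set whose closure contains no $q_i$, let $p\in B$, and put*

$$\mathcal O=\{f\in V_q:\ f(p)<0,\ f>0\text{ on }\partial B\}.$$

*If one member of $\mathcal O$ is nonnegative on $N=M\setminus B$, then every member of $\mathcal O$ is positive on $N\setminus\{q_1,\dots,q_r\}$.*

*Proof.* Let $\mathcal O_+$ consist of the $f\in\mathcal O$ that are nonnegative on $N$. The zeros in $N$ of such an $f$ are local nonglobal minimizers, so they are exactly $q_1,\dots,q_r$. The set $\mathcal O$ is convex and $\mathcal O_+$ is closed in it. It remains to prove that $\mathcal O_+$ is open.

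Let $f\in\mathcal O_+$ and $f_j\to f$ in $V_q$. Choose a complement $Z$ of $V_q$ in $V$ that contains the constants, and put $\ell=\sum_i\delta_{q_i}$. For large $j$, let $z_j$ solve

$$\min_{z\in Z}\ \ell(z)\quad\text{s.t. } f_j+z\ge0\text{ on }N,\quad\|z\|_\infty\le1.$$

The constant $1/2$ is a Slater point, and the constant $\|f_j-f\|_\infty$ is feasible. Thus a limit point $z$ of $(z_j)$ satisfies $f+z\ge0$ on $N$ and $\ell(z)\le0$. This forces $z(q_i)=0$ and then $dz(q_i)=0$ for all $i$, so $z=0$. Hence $z_j\to0$.

For large $j$, the zeros $x_k$ of $f_j+z_j$ in $N$ are therefore close to $\{q_1,\dots,q_r\}$ and are local nonglobal minimizers. So there are at most $r$ of them. The KKT conditions give $\ell=\sum_kt_k\delta_{x_k}$ on $Z$, with $t_k\ge0$ and $\sum t_k=\ell(1)=r$.

The $\delta_{q_i}$ are linearly independent on $Z$, so the total weight near each $q_i$ tends to $1$. There is thus exactly one zero near each $q_i$, and after renumbering, $(x,t)\to(q,(1,\dots,1))$. By independence, the map $(x,t)\mapsto\sum t_k\delta_{x_k}\in Z^*$ is a local diffeomorphism at this limit. Hence $x=q$ for large $j$. Then $f_j+z_j\in V_q$, so $z_j=0$ and $f_j\in\mathcal O_+$. □

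COROLLARY 3.1. *Assume $(\mathrm H_1)$, and let $q$ be a local nonglobal minimizer of $f\in V$. If some $h\in V$ has a nondegenerate zero at $q$, then $\operatorname{Hess}_qf\succ0$.*

*Proof.* We may assume $f(q)=0$. By $(\mathrm H_1)$, $f$ is positive on a small closed ball around $q$, except at $q$. Apply Lemma 3.2 with $B$ the complement of this ball and $p$ a point where $f<0$. For small $\varepsilon>0$ we obtain $f\ge\varepsilon h$ on the ball. □

With $V=\mathcal Q$ and $h(x)=1-q^Tx$, this derives the second assertion of Theorem 2.1 from the first, without using the secular function. By Theorem 3.1, the first assertion fails as soon as one function is added to $\mathcal Q$. The second fails as well.

PROPOSITION 3.1. *If a linear family on $S^m$ strictly contains $\mathcal Q$, then one of its members has a strict local nonglobal minimizer with singular Hessian.*

*Proof.* Use the coordinates of (2.1) and multiply all functions by $(1+\|y\|^2)^2$. Take a member $w\notin\mathcal P$. Give $y_m$ weight one and the other variables weight two. The monomials of weight at most four are those of degree at most two, the $y_iy_m^2$ with $1\le i\le m$, and $y_m^4$. By subtracting a member of $\mathcal P$, we remove all of them from the Taylor expansion of $w$ at $0$.

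Then $w=o(f_0)$ at $0$, where $f_0=y_1^2+\dots+y_{m-1}^2+\|y\|^4\in\mathcal P$. So for every real $T$, the origin is a strict local minimizer of $f_0+Tw$ with value $0$ and singular Hessian. Since $w\ne0$, a suitable $T$ makes this function negative somewhere. □

## 4. Characterization of the extremal families.

We now state the main result.

THEOREM 4.1. *Let $M$ be connected with $m\ge2$, and let $V$ be a linear family on $M$. Then $V$ satisfies $(\mathrm H_r)$ and has dimension $D(m,r)$ if and only if one of the following holds:*

(1) *$r=0$ and $V$ is equivalent to a Rayleigh family;*

(2) *$r=1$ and $V$ is equivalent to a fractional trust region family.*

Example 2.3 shows that $m\ge2$ is needed. Sufficiency is contained in Examples 2.1 and 2.2, and necessity for $r=0$ is Theorem 2.2. For the rest of this section we therefore assume

$$m\ge2,\qquad r\ge1,\qquad(\mathrm H_r),\qquad\dim V=D(m,r).$$

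We first find many exposed $(r+1)$-tuples and show that the Hessians at their points are congruent. This gives a differential system, which determines $V$ locally. A density argument then identifies all of $M$.

By Theorem 3.1, the set

$$\mathcal E=\{(p,\ell):\ p\text{ exposed},\ \ell\in Z_p^*\}$$

is a smooth vector bundle of rank $r(m+1)$ over an open subset of $M$. Recall that a set is *meager* if it is a countable union of nowhere dense sets. By Baire's theorem, a meager subset of a manifold has dense complement.

LEMMA 4.1. *There is a meager set $\mathcal M\subset\mathcal E$ such that, whenever $(p,\ell)\in\mathcal E\setminus\mathcal M$ and $\ell\in\operatorname{int}C_p$, we have $\ell=\sum_{i=1}^rt_i\delta_{q_i}$ on $Z_p$ with $t_i>0$ and $(p,q_1,\dots,q_r)$ exposed. In particular, exposed $(r+1)$-tuples exist.*

*Proof.* For exposed $p$, $q\in M^r$, and $t\in\mathbb R^r$, define $\Phi(p,q,t)=(p,\sum t_i\delta_{q_i})\in\mathcal E$. Call $(p,q)$ *regular* if the 1-jets at $q$ give an isomorphism $Z_p\to\mathbb R^{r(m+1)}$. Regular pairs form an open set and are independent. The differential of $\Phi$ is invertible exactly when $(p,q)$ is regular and all $t_i\ne0$.

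For regular $(p,q)$, let $F(p,q,\gamma)$ be the unique member of $V_q$ that has, at $p$, value $-\gamma$, zero differential, and Hessian equal to the Riemannian metric. It depends smoothly on $(p,q,\gamma)$. For $k\in\mathbb N$, let $S_k$ be the set of regular pairs such that

- $F(p,q,0)\ge0$ on $M$, and
- $F(p,q,1/k)\ge0$ at all points at distance less than $1/k$ from some $q_i$.

This set is closed among the regular pairs. Let $S_k'$ be the open set of interior points of $S_k$ at which all $q_i$ are nondegenerate zeros of $F(p,q,1/k)$.

We claim that $S_k'$ is dense in $\operatorname{int}S_k$. Fix $p$ and let $q$ range over any nonempty open set with $(p,q)\in\operatorname{int}S_k$. The $q_i$ are local nonglobal minimizers of $F(p,q,1/k)$ with value $0$. By $(\mathrm H_r)$, the map $q\mapsto F(p,q,1/k)$ is finite-to-one. By the constant rank theorem, its differential is injective at some $q$. At that $q$, let $\xi$ lie in the kernel of $\operatorname{Hess}_{q_i}F$. The derivative of $F$ as $q_i$ moves in direction $\xi$ belongs to $Z_p$ and has zero 1-jet at every $q_j$. So it vanishes, and $\xi=0$. This proves the claim.

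Thus $S_k\setminus S_k'$ is nowhere dense. Let $\mathcal M$ be the union of the critical values of $\Phi$ and the sets $\Phi((S_k\setminus S_k')\times(0,\infty)^r)$. The critical values form a $\sigma$-compact null set, and $\Phi$ is a local diffeomorphism at the points of $S_k\times(0,\infty)^r$. Hence $\mathcal M$ is meager.

Now let $(p,\ell)\notin\mathcal M$ with $\ell\in\operatorname{int}C_p$, and apply Lemma 3.1. As $(p,\ell)$ is a regular value, it has only finitely many preimages with $t\in[0,K]^r$, and none with a zero weight. So a single $(q,t)$, with $(p,q)$ regular and $t>0$, serves for a sequence $\gamma\to0$.

Let $B'\subset B$ be any ball around $p$. By (3.1), for small $\gamma$ in this sequence, $h+z_\gamma-\gamma\in V_q$ is negative at $p$, positive on $\partial B'$, and nonnegative outside $B'$. Lemma 3.2 yields

$$w\in V_q,\ \ w(p)<0,\ \ w>0\text{ on }\partial B'\quad\Longrightarrow\quad w>0\text{ outside }B'\cup\{q_1,\dots,q_r\}.\tag{4.1}$$

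Put $f=F(p,q,0)$ and choose $B'$ so that $f>0$ on $\overline{B'}\setminus\{p\}$. Then (4.1) applies to $F(p,q,\gamma)$ for all small $\gamma>0$. It follows that $f\ge0$ and that $(p,q)\in S_k$ for large $k$. Since $(p,\ell)\notin\mathcal M$, we have $(p,q)\in S_k'$.

For $p'\ne p$ close to $p$, the function $f_1=F(p',q,0)\in V_q$ is nonnegative, and $f_1(p)>0$ by Taylor's formula. For large $T$, the function $f_2=F(p,q,1/k)+Tf_1$ is positive at $p$ and has nondegenerate zeros at all $q_i$. Apply (4.1) to $f-\varepsilon f_1$ and $f-\varepsilon f_2$ with small $\varepsilon>0$. The first shows that $f$ has no zeros besides $p,q_1,\dots,q_r$. The second shows that the $q_i$ are nondegenerate zeros of $f$. So $(p,q)$ is exposed.

For the last assertion, take evaluations that form a basis of $Z_p^*$ for some exposed $p$. They remain a basis for nearby $p$, and their positive combinations fill an open subset of $\mathcal E$ on which $\ell\in\operatorname{int}C_p$. □

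LEMMA 4.2. *Let $(p_0,\dots,p_r)$ be exposed and $W=V_{(p_0,\dots,p_r)}$. Each $\operatorname{Hess}_{p_i}$ maps $W$ isomorphically onto the quadratic forms on $T_{p_i}M$. Moreover, there are linear isomorphisms $L_i:T_{p_0}M\to T_{p_i}M$ such that*

$$\operatorname{Hess}_{p_0}f(\xi)=\operatorname{Hess}_{p_i}f(L_i\xi)\qquad\text{for all }f\in W,\ \xi\in T_{p_0}M.$$

*Proof.* Let $h$ expose the tuple, and choose $e\in V_{(p_1,\dots,p_r)}$ with $e(p_0)=-1$. Suppose that $f\in W$ and $\operatorname{Hess}_{p_0}f\succ0$. Take a ball $B$ around $p_0$ with $f,h>0$ on $\overline B\setminus\{p_0\}$. Outside $B$, $|e|$ is bounded by a multiple of $h$, so $h+\varepsilon e\ge0$ there for small $\varepsilon>0$. Lemma 3.2 then gives $f+\varepsilon e\ge0$ outside $B$. Letting $\varepsilon\to0$ shows that $f\ge0$ on $M$.

By adding small multiples of $h$, we conclude that $f\in W$ is nonnegative if and only if $\operatorname{Hess}_{p_0}f\succeq0$. By symmetry, the same holds at each $p_i$. In particular, a zero Hessian forces $\pm f\ge0$, so $\operatorname{Hess}_{p_i}$ is injective on $W$. It is bijective, since $\dim W=D(m,r)-(r+1)(m+1)=m(m+1)/2$.

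Thus $\operatorname{Hess}_{p_0}\circ\operatorname{Hess}_{p_i}^{-1}$ maps one positive semidefinite cone onto the other. Every linear bijection with this property has the form $A\mapsto L^TAL$; see [12]. □

The next lemma solves the differential system that results from Lemma 4.2.

LEMMA 4.3. *Let $L(y)$ be a smooth invertible $m\times m$ matrix function on a ball around $0\in\mathbb R^m$, $m\ge2$. Suppose that for each field $\omega=L(y)^Tv$, $v\in\mathbb R^m$, the matrix $\omega\omega^T$ is the Hessian of a function. Then there is an affine function $\lambda$, positive on the ball, such that these fields are exactly*

$$\omega=\lambda^{1/2}\nabla(\varphi/\lambda),\qquad\varphi\text{ affine}.\tag{4.2}$$

*For the field* (4.2)*, we have $2\omega\omega^T=\nabla^2(\varphi^2/\lambda)$.*

*Proof.* As $L$ is invertible, $\partial_k\omega_j=\sum_a\Gamma^a_{kj}\omega_a$ with smooth coefficients independent of $v$. The symmetry $\partial_k(\omega_i\omega_j)=\partial_i(\omega_k\omega_j)$ gives, at each point and for every $\omega\in\mathbb R^m$,

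$$\sum_a\big[(\Gamma^a_{ki}-\Gamma^a_{ik})\omega_j+\Gamma^a_{kj}\omega_i-\Gamma^a_{ij}\omega_k\big]\omega_a=0.\tag{4.3}$$

Differentiating (4.3) with respect to $\omega_i$ and summing over $i$, we find

$$(m+1)\partial_k\omega_j-\partial_j\omega_k=\alpha'_k\omega_j+\beta'_j\omega_k,$$

where $\alpha'$ and $\beta'$ do not depend on $v$. Combining this with the equation in which $j$ and $k$ are interchanged gives $\partial_k\omega_j=\alpha_k\omega_j+\beta_j\omega_k$ for suitable $\alpha,\beta$. Now (4.3) becomes

$$\omega_j\big[(2\alpha_k-\beta_k)\omega_i-(2\alpha_i-\beta_i)\omega_k\big]=0.$$

Since $m\ge2$, we get $\beta=2\alpha$, that is,

$$\partial_k\omega_j=\alpha_k\omega_j+2\alpha_j\omega_k.\tag{4.4}$$

Put $E_{ij}=\partial_i\alpha_j-2\alpha_i\alpha_j$. The identity $\partial_i\partial_k\omega_j=\partial_k\partial_i\omega_j$ reads

$$(E_{ik}-E_{ki})\omega_j+2E_{ij}\omega_k-2E_{kj}\omega_i=0.$$

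Taking for $\omega$ the $k$th unit vector and summing over $k$ gives $(2m-1)E_{ij}=E_{ji}$. Hence $E=0$. Integrating along rays from $0$, we obtain $\alpha=\alpha(0)/\lambda$ with $\lambda=1-2\alpha(0)^Ty$. As $\alpha$ is finite, $\lambda>0$ on the ball.

Direct differentiation shows that the fields (4.2) satisfy (4.4) and the Hessian formula in the statement. They take all initial values at $0$, so they are all the solutions of (4.4). □

By Lemma 2.1(2), we may identify $V$ with its restriction to any nonempty open set. We do so from now on.

LEMMA 4.4. *Let $(p,q^0)$ be an exposed $(r+1)$-tuple. There are a connected neighborhood $\Omega$ of $p$ and, for $q$ near $q^0$, spaces $U_q\subset C^\infty(\Omega)$ of dimension $m+1$ such that the following hold for $i=1,\dots,r$, with all data smooth in $q$.*

(1) *$V_q=U_q\cdot U_q$.*

(2) *There is a linear surjection $\theta_i:U_q\to T^*_{q_i}M$ with $\operatorname{Hess}_{q_i}(u^2)(\xi)=2\,\theta_i(u)(\xi)^2$.*

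(3) *The kernel of $\theta_i$ is spanned by a positive function $a_i$. The functions $u/a_i$, $u\in U_q$, are the affine functions of a coordinate system on $\Omega$ centered at $p$.*

*Proof.* All tuples $(x,q)$ near $(p,q^0)$ are exposed. Fix $i$ and let $N_q=\{f\in V_q:\operatorname{Hess}_{q_i}f=0\}$. Lemma 4.2 gives

$$V_q=N_q\oplus V_{(x,q)},$$

so the 1-jet at $x$ maps $N_q$ isomorphically onto $\mathbb R^{m+1}$. Choose a basis $z_0,\dots,z_m$ of $N_q$ with fixed 1-jets at $p$, where $z_0(p)=1$ and $z_j(p)=0$ for $j\ge1$. Then $y_j=z_j/z_0$ are coordinates near $p$.

Decompose $f\in V_q$ as $z+w$ according to the direct sum. Since $z/z_0$ is affine in $y$, Lemma 4.2 applied to $w$ gives

$$\nabla_y^2(f/z_0)=L(y)^T(\operatorname{Hess}_{q_i}f)\,L(y)$$

with $L$ invertible and independent of $f$. Here $L$ can be chosen smooth in $(y,q)$, because the map from $L$ to its congruence is a two-sheeted covering of Lie groups.

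Lemma 4.3 shows that $V_q/z_0$ is spanned by the affine functions and the functions $\varphi^2/\lambda$. An affine $\varphi$ equals $\varphi\lambda/\lambda$, so (1) holds with

$$U_q=\{(z_0/\lambda)^{1/2}\varphi(y):\ \varphi\text{ affine}\}.$$

Define $\theta_i(u)=v$, where $L^Tv$ is the field (4.2). Then (2) holds, and (3) holds with $a_i=(z_0\lambda)^{1/2}$ and the coordinates $y/\lambda$.

It remains to show that $U_q$ does not depend on $i$. First note that

$$\text{every subspace }H\subset U_q\text{ with }\dim H\ge2\text{ is spanned by members that have a zero in }\Omega.\tag{4.5}$$

Indeed, take a nonzero $u\in H$ vanishing at $p$ and a point $x$ with $u(x)\ne0$. Then $u$ and the members vanishing at $x$ span $H$.

Now let $u\in U_q$ be nonzero with $u(x)=0$. Let $\tilde u$ be the function with the same 1-jet at $x$ in the space constructed from another index. Both $u^2$ and $\tilde u^2$ lie in $V_{(x,q)}$ and have the same Hessian at $x$, so they are equal. Both $u$ and $\tilde u$ have nonzero differentials at their zeros, so $\tilde u/u$ extends smoothly to the connected set $\Omega$. Its square is $1$ and its value at $x$ is $1$, whence $\tilde u=u$. By (4.5), the two spaces coincide. □

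We regard $M$ as a submanifold of the projective space $\mathbb P(V^*)$ through $x\mapsto[\delta_x]$. A linear isomorphism $\iota:V\to\mathcal Q$ embeds the sphere in the same space, as

$$Y_\iota=\{[f\mapsto(\iota f)(x)]:\ x\in S^m\}.$$

A functional $\ell$ on $\mathcal Q$ is a nonzero multiple of an evaluation if and only if the bilinear form $\ell(uu')$ on the affine functions has rank one. This follows from the relation $\sum x_i^2=1$. In particular, $Y_\iota$ is a connected analytic submanifold defined by polynomial equations.

LEMMA 4.5. *We have $r=1$. For every exposed pair $(p,q)$ there is an isomorphism $\iota:V\to\mathcal Q$ such that $Y_\iota$ contains $q$ and a neighborhood of $p$ in $M$. On this neighborhood, $f$ and $\iota f$ differ by a positive smooth factor independent of $f$.*

*Proof.* Start from any exposed $(r+1)$-tuple and use Lemma 4.4. Put $s=\min\{r,2\}$. We let $q_1,\dots,q_s$ vary in small coordinate balls and keep the remaining points fixed. For a constant direction $\xi$ at $q_i$, write $\partial_\xi$ for the corresponding derivative with respect to $q$.

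Let $u=u(q)\in U_q$ be smooth in $q$. Differentiating the conditions $u^2\in V_q$ shows that $u\,\partial_\xi u\in V$, that this function vanishes at every $q_j$, and that

$$d(u\,\partial_\xi u)(q_j)=\begin{cases}-\theta_i(u)(\xi)\,\theta_i(u),&j=i,\\0,&j\ne i.\end{cases}\tag{4.6}$$

*Step 1: first derivatives.* The class of $\partial_\xi u$ modulo $U_q$ depends only on $\xi$ and $u(q)$, and does so bilinearly. Suppose that $\theta_i(u)(\xi)=0$ and that $u\ne0$ has a zero in $\Omega$. By (4.6), $u\,\partial_\xi u\in V_q$. In the coordinates of Lemma 4.4(3), it is $a_i^2$ times a quadratic polynomial vanishing on an open piece of the hyperplane $u=0$. This polynomial is divisible by $u/a_i$, so $\partial_\xi u\in U_q$.

By (4.5), the same conclusion holds whenever $\theta_i(u)(\xi)=0$. A bilinear map of a vector and a covector that vanishes whenever their pairing does is a multiple of the pairing. Hence there are functions $b_i$ on $\Omega$, smooth in $q$, with

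$$\partial_\xi u\equiv\theta_i(u)(\xi)\,b_i\pmod{U_q}.\tag{4.7}$$

Polarizing (4.6) gives $a_i\partial_\xi u+u\,\partial_\xi a_i\in V_q$. Together with (4.7), this yields

$$a_ib_i\in V_q.\tag{4.8}$$

The functions $b_1,\dots,b_s$ are linearly independent modulo $U_q$. To see this, suppose $\sum c_ib_i\in U_q$. Choose $u$ with all $\theta_i(u)\ne0$, and directions $\xi_i$ with $\theta_i(u)(\xi_i)=c_i$. Then $\sum u\,\partial_{\xi_i}u\in V_q$, and (4.6) gives $c_i=0$.

*Step 2: the space $U=U_q+\operatorname{span}\{b_1,\dots,b_s\}$ does not depend on $q$.* Let $\eta$ be a direction at $q_i$ and $\xi$ one at $q_j$, where $i=j$ is allowed. From $\partial_\xi\partial_\eta u=\partial_\eta\partial_\xi u$ and (4.7),

$$\theta_i(u)(\eta)\,\partial_\xi b_i\equiv\theta_j(u)(\xi)\,\partial_\eta b_j\pmod U.$$

The equation $\theta_j(u)(\xi)=0$ defines a subspace of dimension at least $m\ge2$, whereas $\ker\theta_i$ is a line. So we can choose $u$ and $\eta$ that make the right coefficient zero and the left one nonzero. Thus $\partial_\xi b_i\in U$. All derivatives of a smooth basis of $U$ now lie in $U$, so $U$ is constant.

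*Step 3: products.* By (4.7), the map $(q,u)\mapsto u\in U$, defined for $u\in U_q$, is a submersion wherever all $\theta_i(u)\ne0$. So the spaces $U_q$ cover an open subset of $U$. By polarization, $U\cdot U\subset V$, and its members have zero 1-jets at the fixed points $q_j$, $j>s$.

For $i\le s$, consider the bilinear form $\rho_i(u,u')=(uu')(q_i)$ on $U$. It vanishes on $U_q\times U_q$. As $u\,\partial_\xi u$ vanishes at $q_i$, (4.7) gives $\theta_j(u)(\xi)\rho_i(u,b_j)=0$ for all $u\in U_q$ and all directions $\xi$ at $q_j$. Hence $U_q\subset\ker\rho_i$. Since $\rho_i$ depends only on $q_i$, we may differentiate this inclusion with respect to $q_j$, $j\ne i$. We obtain

$$U_q\subset\ker\rho_i,\qquad b_j\in\ker\rho_i\quad(j\ne i).\tag{4.9}$$

*Step 4: definiteness.* Use the coordinates $y$ of Lemma 4.4(3) for $i=1$. By (4.8), $b_1\equiv a_1R(y)\pmod{U_q}$ for a nonzero quadratic form $R$. Suppose that $R$ is not definite. After a linear change of coordinates it vanishes on the $y_m$-axis, so that $R^2=O(\|y\|^2)(y_1^2+\dots+y_{m-1}^2)$. For every $T>0$, the function

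$$a_1^2\big(y_1^2+\dots+y_{m-1}^2-TR^2\big)\in U\cdot U\subset V$$

is then nonnegative near $p$ and zero on the $y_m$-axis. For large $T$ it is negative somewhere in $\Omega$. This contradicts $(\mathrm H_r)$, so $R$ is definite.

*Step 5: $r=1$.* Suppose that $s=2$. By Step 3, $b_1b_2\in V$ vanishes at $q_1,q_2$ and has zero 1-jets at the other $q_j$. By (4.6) and (4.7), its differentials at $q_1,q_2$ can be cancelled by members of $U_qb_1+U_qb_2$. So there are $u_1,u_2\in U_q$ with

$$P_0=(b_1-u_1)(b_2-u_2)\in V_q.$$

Put $P_i=a_i(b_i-u_i)$, which lies in $V_q$ by (4.8). Lemma 4.4 lets us treat $U_q$ and $V_q$ as the linear and quadratic forms in $m+1$ variables, and we obtain the polynomial identity

$$P_1P_2=a_1a_2P_0.$$

The linear form $a_2$ does not divide $P_2$, since $b_2\notin U_q$. So it divides $P_1$. But $R$ is the part of degree two of $P_1/a_1^2$. Thus $R$ is a product of two real linear forms, which is impossible for a definite form in $m\ge2$ variables. Hence $s=1$, that is, $r=1$.

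*Step 6: the sphere.* After a linear change of coordinates, $R=\pm\|y\|^2$. Then $U=a_1\operatorname{span}\{1,y_1,\dots,y_m,\|y\|^2\}$ and $U\cdot U=a_1^2\mathcal P$. This subspace of $V$ has dimension $D(m,1)$, so it is all of $V$. Using (2.1), define

$$\iota(a_1^2P)=P/(1+\|y\|^2)^2,\qquad P\in\mathcal P.$$

Then $\Omega\subset Y_\iota$, with the stated positive factor, and $U$ corresponds to the affine functions on $S^m$. The form $\rho_1$ is nonzero because $1\in V$, and its kernel contains the hyperplane $U_q$ by (4.9). So it has rank one, which means that $q\in Y_\iota$. □

*Proof of Theorem 4.1.* Lemmas 4.1 and 4.5 give $r=1$, an isomorphism $\iota$, and a nonempty open set $\Omega\subset M$ of exposed points contained in $Y=Y_\iota$. Since $M$ and $Y$ have the same dimension, $\Omega$ is also open in $Y$.

Let $(p,q)$ be any exposed pair with $p\in\Omega$. Lemma 4.5 gives a sphere $Y'$ containing $q$ and an open piece of $\Omega$. The polynomial equations of $Y$ hold on this piece, hence on all of the connected analytic manifold $Y'$. Therefore

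$$p\in\Omega,\ \ (p,q)\text{ exposed}\quad\Longrightarrow\quad q\in Y.\tag{4.10}$$

Identify $Y$ with $S^m$ and put $\epsilon_x(f)=(\iota f)(x)$. For $p\in\Omega$, let $\sigma_p:Y\setminus\{p\}\to\mathbb R^m$ be stereographic projection from $p$. The functions $\varphi(\sigma_p)/(1+\|\sigma_p\|^2)^2$, with $\varphi$ affine, belong to $\mathcal Q$ and vanish to third order at $p$. They form a space of dimension $m+1$, which must be $\iota(Z_p)$. In the resulting coordinates on $Z_p^*$, the functional $\epsilon_x$ is a positive multiple of $(1,\sigma_p(x))$.

The same is true of $\delta_x$ for $x\in\Omega\setminus\{p\}$. Since $\sigma_p(\Omega\setminus\{p\})$ contains the complement of a bounded set, its convex hull is $\mathbb R^m$. So $C_p$ contains the open half-space $\{t(1,\sigma):t>0,\ \sigma\in\mathbb R^m\}$. Consequently, the map

$$(p,x,t)\mapsto(p,\ t\epsilon_x|_{Z_p})\in\mathcal E,\qquad p\in\Omega,\ x\in Y\setminus\{p\},\ t>0,$$

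has its second component in $\operatorname{int}C_p$. It is a continuous injection between manifolds of equal dimension, hence an open map. Thus a dense set of triples is mapped outside $\mathcal M$.

For such a triple, Lemma 4.1 gives $t\epsilon_x=t'\delta_q$ on $Z_p$ with $(p,q)$ exposed. By (4.10), $q\in Y\setminus\{p\}$. Then $\sigma_p(x)=\sigma_p(q)$, and so $x=q\in M$.

We conclude that $M\cap Y$ is dense in $Y$, and by compactness $Y\subset M$. The $m$-manifold $Y$ is then open and closed in the connected manifold $M$, so $M=Y$. Each $\delta_x$ is now a multiple of $\epsilon_x$, and $\delta_x(1)=1$ fixes the factor. Hence $f=\iota f/g$ for all $f\in V$, where $g=\iota(1)\in\mathcal Q$ has no zero. As $g$ is positive on $\Omega$, it is positive on $S^m$. □

## 5. Conclusions.

Among linear families on compact $m$-manifolds without boundary, no family with at most one local nonglobal minimizer has more parameters than the trust region subproblem on the sphere. On connected manifolds of dimension at least two, it is the only family of that size, up to a diffeomorphism and a fixed quadratic denominator. On such manifolds, the corresponding bound for $r\ge2$ minimizers of equal value is never attained. We have not determined the exact maximum for $r\ge2$.

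A second question is suggested by [15]. Proposition 3.1 shows that the quadratic family cannot be enlarged without creating a local nonglobal minimizer at which the second-order sufficient condition fails. We do not know whether every linear family free of such minimizers has dimension at most $(m+1)(m+4)/2$.
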